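# Trading-off Accuracy and Sample Complexity in $W$-step MDPs: Sharp Thresholds for Large Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $W$-step Markov decision process (MDP), an agent commits to $W$ actions and sees only the state they lead to. The `MetaStep` analysis of this model bounds its bias through a stochasticity index $D(P)$ and gives sample complexity bounds that improve with $W$. We show that the same index limits what can be learned, even when the bias at the initial state is zero. We consider finite discounted MDPs with $S$ states, $A$ actions, $D(P)\le D$ and values in $[0,1]$. The learner may reset to any state but never sees intermediate states. Let

$$\Delta_m=\frac{\gamma^W\left(1-(1-D)^m\right)}{1-\gamma^W(1-D)^m}.$$

Fix $W$, $\gamma$ and $D$, and let $A$ grow. With a sufficiently large polylogarithmic number of states, every error above $\Delta_W$ is attainable with $A^{1+o(1)}$ trajectories, whereas every error below $\Delta_W$ requires $\Omega(A^W)$, the order of exhaustive search. With a sufficiently large constant number of states, this jump becomes a staircase: errors strictly between $\Delta_{W-k}$ and $\Delta_{W-k+1}$ cost $\widetilde\Theta(A^k)$. For two actions and growing $W$, we locate the threshold within a factor of two and prove an $\Omega(2^W)$ lower bound with $2^{o(W)}$ states.

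## 1 Introduction

Executing several actions per decision is a popular way to shorten the horizon in *reinforcement learning* (RL). It underlies action persistence (Metelli et al., 2020) and action chunking (Li, Zhou and Levine, 2025). The paper *Trading-off Statistical and Computational Efficiency via $W$-step MDPs*, cited below as [MS], formalizes it as the *$W$-step MDP* ($W$-MDP) and trains agents in it through the `MetaStep` protocol.

The analysis in [MS] separates two effects. The window causes a *bias*, bounded in proportion to an index $D(P)$ of the stochasticity of the environment. It also shortens the effective horizon, which improves the *sample complexity* bound of policy gradient under assumptions whose constants are uniform in $W$. The authors observe that long windows can hurt in practice and attribute this to the larger action space. That cost has no explicit term in their bounds.

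How large is it? Without resets, a combination lock forces $\Omega(A^W)$ trials (Krishnamurthy et al., 2016). However, `MetaStep` is motivated by simulators, and a lock with a reward at its end is easily opened by resetting near the end and working backwards. Moreover, all $A^W$ action sequences are generated by only $O(S^2A)$ parameters. One may therefore hope that resets remove the exponential cost, at least when the environment is nearly deterministic and the window causes no bias.

In this paper, we show that they remove it only down to an explicit accuracy, which is determined by $D(P)$.

**Original Contribution.** Our results concern finite discounted MDPs, with resets to arbitrary states and no access to the states inside a window.

- In Section 2, we define the learning problem and the thresholds $0=\Delta_0<\dots<\Delta_W$.
- In Section 3, we prove lower bounds for all algorithms, on instances with zero bias at the initial state. The main one (Theorem 3.3) requires $\Omega(A^W)$ trajectories for any fixed fraction of the error $(1-1/n)\Delta_W$, where $2\le n\le A$. For fixed $W$ and $n$, it uses only polylogarithmically many states.
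- In Section 4, we give matching algorithms. Error $\Delta_W+\eta$ is attainable with polynomially many samples (Theorem 4.1). Error $\Delta_{W-k}+\eta$ is attainable with $O(A^k\log A)$ samples, where the constant grows rapidly with $S$ (Theorem 4.3).
- In Section 5, we derive the thresholds as $A\to\infty$ and the resulting limit on any guarantee for `MetaStep`.

Section 6 reviews earlier work, and Appendix A contains all proofs.

## 2 Setting

In this section, we fix the notation (Section 2.1), state the learning problem (Section 2.2), and introduce the thresholds (Section 2.3).

### 2.1 Preliminaries

**Markov Decision Processes.** We consider MDPs with a set $\mathcal S$ of $S$ states, actions $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$, transition model $P$, rewards $r(s,a)\in[0,1]$, discount $\gamma\in(0,1)$, infinite horizon, and initial state $s_0$. Returns are multiplied by $1-\gamma$, so values lie in $[0,1]$. We fix $D\in(0,1)$ and assume that the index of [MS] satisfies

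$$D(P):=\max_{s,a}\min_{s'}\{1-P(s'|s,a)\}\le D.$$

**Words and Value Functions.** Let $T_af=(1-\gamma)r(\cdot,a)+\gamma P_af$, where $P_a$ is the transition matrix of action $a$. For a *word* $u=a_1\cdots a_j$, let $T_u=T_{a_1}\cdots T_{a_j}$ and $P_u=P_{a_1}\cdots P_{a_j}$. The operator $T_u$ is monotone, maps $[0,1]^{\mathcal S}$ to itself, and satisfies $T_uf-T_ug=\gamma^jP_u(f-g)$. We compare operators through

$$\|T-T'\|:=\sup_{f\in[0,1]^{\mathcal S}}\|Tf-T'f\|_\infty .$$

The $W$-MDP has action set $\mathcal A^W$ and discount $\overline\gamma=\gamma^W$. For $\mathcal U\subseteq\mathcal A^W$, let $V_{\mathcal U}$ be its optimal value when only words in $\mathcal U$ are allowed, so that $V_{\mathcal U}=\max_{w\in\mathcal U}T_wV_{\mathcal U}$. We write $V_W^*=V_{\mathcal A^W}$ and $V^*=V_1^*$, and we denote by $V_W^\pi$ the value of a policy $\pi$ of the $W$-MDP. Finally, $V_\infty^*(s)$ is the value of the best infinite action sequence from $s$, played without any observation.

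### 2.2 Learning in $W$-step MDPs

**Definition 2.1** (Learner). *A learner collects trajectories adaptively. Each trajectory starts in a state of its choice and consists of finitely many blocks. In a block, the learner plays a word of $\mathcal A^W$ and then observes the discounted sum of the $W$ rewards and the final state. It eventually returns a policy $\widehat\pi:\mathcal S\to\Delta(\mathcal A^W)$, whose error is $V_W^*(s_0)-V_W^{\widehat\pi}(s_0)$.*

This is the `MetaStep` protocol with resets added. The error is measured against the best $W$-step policy, so it does not include the bias.

Our lower bounds charge one unit per trajectory, whatever its length, and hold even if the $W$ rewards of each block are reported individually. Our upper bounds charge one unit per block.

### 2.3 Accuracy Thresholds

For $m\in\{0,\dots,W\}$, define

$$\Delta_m:=\frac{\overline\gamma\left(1-(1-D)^m\right)}{1-\overline\gamma(1-D)^m}.\tag{1}$$

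The sequence is increasing and concave in $m$. Its last term bounds the benefit of observing the state every $W$ steps rather than never.

**Proposition 2.1.** *For every state $s$, $V_W^*(s)-V_\infty^*(s)\le\Delta_W$.*

To see the scale, fix $W$ and let $\gamma\to1$ with $D=o(1-\gamma)$. Then $\Delta_m\sim\frac mW\cdot\frac D{1-\gamma}$. In our units, the bias bound of [MS, Theorem 2.1] is asymptotic to $\frac{W-1}W\cdot\frac D{1-\gamma}$, that is, to $\Delta_{W-1}$.

## 3 Lower Bounds

In this section, we describe a general family of environments (Section 3.1) and instantiate it twice (Section 3.2).

### 3.1 Cyclic Families

The construction rests on two kinds of random coin. A *live* coin wins if the next action guesses it. A *dead* coin wins if it equals zero. An agent that sees the coin prefers it live, but an agent that does not see it cannot tell the two apart. A secret key decides which kind is produced, and the coin is settled immediately after the intended observation time. A reset at any other point of the cycle therefore misses the difference.

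**Definition 3.1** (Cyclic family). Fix $1\le k\le W$, $2\le n\le A$, exit probabilities $d_1,\dots,d_W\in[0,D]$, and a partition of $\{1,\dots,k\}$ into consecutive *segments*. For each key $z\in\mathcal A^k$, the MDP $\mathcal M_z$ runs through cycles of steps $1,\dots,W$. The state space does not depend on $z$.

There are two absorbing states, $\top$ and $\bot$. Every other state stores its *position*, the number of completed steps of the cycle, and its *record*, the actions played so far in an unfinished segment. These states are of two types.

- **Trunk states** have a position in $\{0,\dots,W-1\}$ and are either *secret* or *decoy*. At step $t$, the process stays on the trunk with probability $1-d_t$, and step $W$ leads back to position $0$. Decoy stays decoy. Secret stays secret unless the step completes a segment whose actions differ from the corresponding part of $z$. In that case the step *fails a check*, and the trunk successor is decoy.
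- **Tokens** have a position in $\{1,\dots,W\}$. At step $t$, a trunk state exits to a token with probability $d_t$. The token receives a uniform *coin* $c\in\{0,\dots,n-1\}$ and an independent *label*. The law of the label may depend on the trunk state and the action, and it may depend on $z$ only if the trunk state is secret. Afterwards the coin is kept, and the label is updated by a deterministic rule that involves neither $c$ nor $z$.

At position $W$, a label is either *live* or *dead*, and the next action $a$ *settles* the token. A live token moves to $\top$ if $a\equiv c\pmod n$, and a dead token moves to $\top$ if $c=0$. Otherwise the token moves to $\bot$. Transitions into $\bot$, including its self-loop, have reward $0$. All others have reward $1$.

The initial state $s_0$ is the secret state at position $0$. For a secret state $s$, we denote by $\bar s$ the decoy state with the same position and record.

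Every $\mathcal M_z$ satisfies $D(P)\le D$. The next lemma reduces hardness to three properties of a single cycle.

**Lemma 3.1.** *Suppose that a cyclic family satisfies the following conditions.*

- **(C1)** *Some word of length $W$, played from $s_0$, fails no check and never ends in a dead token.*
- **(C2)** *Every word of length at most $W$ that fails a check from $s_0$ leads to the same state distribution from $s_0$ as from $\bar s_0$.*
- **(C3)** *Every word of length $W$, played from $\bar s_0$, ends in a dead token with probability $p^\dagger$.*

*Then $V_W^*(s_0)=V^*(s_0)=1$ in every $\mathcal M_z$. Moreover, with $q=\prod_t(1-d_t)$, every learner using at most $N$ trajectories has, on some $\mathcal M_z$, expected error at least*

$$\Big(1-\frac1n\Big)\frac{\overline\gamma\,p^\dagger}{1-\overline\gamma q}\Big(1-\frac{N+1}{A^k}\Big).$$

### 3.2 Two Instantiations

The simplest way to ensure (C2) is to check the whole key before any token is produced.

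**Theorem 3.2.** *Let $1\le k\le W$ and $2\le n\le A$. There is a family of MDPs with at most $(2n+2)W+2$ states, $D(P)\le D$ and $V_W^*(s_0)=V^*(s_0)$ such that every learner using at most $N$ trajectories has, on some member, expected error at least*

$$\Big(1-\frac1n\Big)\Delta_{W-k+1}\Big(1-\frac{N+1}{A^k}\Big).$$

Here the key and the tokens compete for the same $W$ steps, so a longer key gives a smaller loss. Our main result uses every step for both purposes.

**Theorem 3.3.** *Let $2\le n\le A$, $\xi\in(0,1/2)$ and $1\le M\le W$. Put $b=\lceil W/M\rceil$ and $\ell=\lceil b\log_2A\rceil$. There is a family of MDPs with $D(P)\le D$, $V_W^*(s_0)=V^*(s_0)$ and*

$$S\le nWA^{b-1}\left(2\ell W/\xi\right)^{2^{M+1}}\tag{2}$$

*such that every learner using at most $N$ trajectories has, on some member, expected error at least*

$$\Big(1-\frac1n\Big)(1-2\xi)\,\Delta_W\Big(1-\frac{N+1}{A^W}\Big).\tag{3}$$

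Two choices of $M$ are of interest, with $n$ and $\xi$ fixed. For fixed $W$, the choice $M=W$ gives $S=O\big((\log A)^{2^{W+1}}\big)$. For fixed $A$ and growing $W$, the choice $M=\lceil\frac12\log_2W\rceil$ gives $S=A^{O(W/\log W)}$.

The difficulty is that an early token must die when a later action is wrong. Its dynamics cannot depend on the key, since a reset to that token would expose the key. Nor can it carry the rest of the key, since that would take about $A^{W-1}$ states.

We instead let it carry short random fingerprints of the remaining segments. A few tokens then survive a wrong action, and their labels would reveal the key. We hide them by making the trunk emit further tokens that complete the survivors to an *exactly uniform* distribution. This fits within the exit probability of a single step, provided that each fingerprint is longer than all later ones combined.

## 4 Upper Bounds

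In this section, we show that the thresholds of Section 3 can be reached. None of the algorithms needs to know $D$. Throughout, $\eta,\delta\in(0,1/2)$.

### 4.1 Reaching $\Delta_W$ with Polynomially Many Samples

For a finite word $u$, let $f_u\in[0,1]^{\mathcal S}$ be the value of playing $u$ and then action $0$ forever. This sequence needs no feedback, so $f_u$ can be estimated whatever the length of $u$. The identity $f_{au}=T_af_u$ then gives linear information about single steps, although no single step is ever observed.

---

**Algorithm 1:** Optimistic open-loop search.

**Input:** length $L$, tolerance $\tau$, accuracy $\zeta$.

Keep a list $\mathcal L_{s,a}$ of words for each pair $(s,a)$, initially empty. Call an MDP with operators $T'_a$ *consistent* if $|T'_a\widehat f_v(s)-\widehat f_{av}(s)|\le2\zeta$ for all $s$, $a$ and $v\in\mathcal L_{s,a}$.

For each state $x$:

1. Choose a consistent MDP and $u\in\mathcal A^L$ that jointly maximize $T'_u\mathbf 1(x)$.
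2. For each suffix $v$ of $u$ not yet estimated, compute an estimate $\widehat f_v$ with accuracy $\zeta$.
3. If $|T'_a\widehat f_v(s)-\widehat f_{av}(s)|>\tau$ for some state $s$ and suffix $av$ of $u$, append $v$ to $\mathcal L_{s,a}$ and go to step 1. Otherwise set $u(x)=u$.

Cut the sequences $u(x)000\cdots$ into blocks of length $W$, and let $\mathcal U$ be the set of these blocks. Estimate the $W$-MDP restricted to $\mathcal U$ and return its optimal policy.

---

**Theorem 4.1.** *With suitable inputs, Algorithm 1 uses*

$$\widetilde O\left(\frac{S^4A}{(1-\gamma)^3(1-\gamma^W)\,\eta^2}\right)$$

*blocks. With probability at least $1-\delta$, its output satisfies $V_W^{\widehat\pi}\ge V_\infty^*-\eta\ge V_W^*-\Delta_W-\eta$ at every state.*

Here $\widetilde O$ hides logarithms of $S$, $A$, $1/(1-\gamma)$, $1/\eta$ and $1/\delta$. Step 1 may be computationally expensive. A slightly larger error can be reached efficiently.

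**Theorem 4.2.** *There is a learner whose running time is polynomial in $S$, $A$, $W$, $1/(1-\gamma)$, $1/\eta$ and $\log(1/\delta)$, and whose output satisfies $V_W^{\widehat\pi}\ge V^*-\gamma^{1-W}\Delta_W-\eta$ at every state with probability at least $1-\delta$.*

The factor $\gamma^{1-W}$ is close to $1$ when the window is short relative to the horizon. Letting $D\to0$ shows that deterministic $W$-MDPs are learnable in polynomial time with resets. The hardness in Section 3 is thus due to stochasticity.

### 4.2 Reaching $\Delta_{W-k}$ with Few States

When $S$ is small, there are boundedly many essentially different actions. The next algorithm searches for representatives, trying at most $k$ unfamiliar actions at a time.

---

**Algorithm 2:** Search for representative actions.

**Input:** $k\in\{1,\dots,W\}$, accuracy $\zeta$. Initialize $\mathcal B=\{0\}$.

1. Call $w\in\mathcal A^W$ *light* if at most $k$ of its positions hold actions outside $\mathcal B$. For each light word not yet estimated, compute $\widehat T_w$ with accuracy $\zeta$.
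2. Say that $a'\in\mathcal B$ *imitates* $a\notin\mathcal B$ if $\|\widehat T_w-\widehat T_{w'}\|\le3\zeta$ whenever $w$ is light and $w'$ results from replacing one occurrence of $a$ by $a'$.
3. If some $a\notin\mathcal B$ has no imitator, add one such action to $\mathcal B$ and go to step 1. Otherwise return the optimal policy of the estimated $W$-MDP restricted to $\mathcal B^W$.

---

**Theorem 4.3.** *Let $\zeta=\eta(1-\gamma)/(7W)$. With probability at least $1-\delta$, Algorithm 2 uses at most*

$$(2S/\zeta)^{O(WS^2)}\,A^k\log(A/\delta)$$

*blocks, and its output satisfies $V_W^{\widehat\pi}\ge V_W^*-\Delta_{W-k}-\eta$ at every state.*

## 5 Consequences

In this section, we combine the bounds and apply them to `MetaStep`. Let $\mathsf N(\epsilon)$ be the least number of trajectories with which some learner has expected error at most $\epsilon$ on every MDP with at most $S$ states, $A$ actions and $D(P)\le D$.

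**Corollary 5.1.** *Fix $W\ge2$, $\gamma$, $D$ and $\epsilon>0$, and let $A\to\infty$.*

*(a) Suppose that $(\log A)^{2^{W+1}+1}\le S\le A^{o(1)}$. If $\epsilon>\Delta_W$, then $\mathsf N(\epsilon)\le A^{1+o(1)}$. If $\epsilon<\Delta_W$, then $\Omega(A^W)\le\mathsf N(\epsilon)\le A^{W+o(1)}$.*

*(b) Suppose that $\Delta_{W-k}<\epsilon<\Delta_{W-k+1}$ with $1\le k\le W$. There is a constant $S_0$ such that $\mathsf N(\epsilon)=A^{k+o(1)}$ whenever $S_0\le S\le(\log A)^{1/3}$. For fixed $S\ge S_0$, $\mathsf N(\epsilon)$ lies between $\Omega(A^k)$ and $O(A^k\log A)$.*

**Large Action Sets.** In regime (a), a budget of $o(A^W)$ trajectories gives no better worst-case accuracy than a nearly linear budget. That accuracy is already achieved by imitating the best controller that never observes the state. Part (a) also shows that, for $k<W$, the constant in Theorem 4.3 cannot be made polynomial in $S$.

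**Small Action Sets.** For $A=2$, Theorem 3.3 requires $\Omega(2^W)$ trajectories for error $c\Delta_W$, for any fixed $c<1/2$, with $2^{O(W/\log W)}$ states. Exponential hardness also occurs in very small environments. Take $n=2$ and $k=\lceil W/2\rceil$ in Theorem 3.2, and note that $\Delta_{W-k+1}\ge\Delta_W/2$ by concavity. Then error $\Delta_W/8$ requires at least $A^{W/2}/2-1$ trajectories with only $6W+2$ states.

**Policy Gradient.** As in [MS], let $J(\theta;W)$ be the performance of parameter $\theta$ and $J^*(W)$ its supremum over the policy class.

**Corollary 5.2.** *Take the family of Theorem 3.3 with $n=2$ and $\xi=1/4$, and the initial distribution $\frac12\delta_{s_0}+\frac12\mathrm{Unif}(\mathcal S)$. Run `MetaStep` for $K$ iterations with batch size $N$, using any base algorithm, policy class and initialization that do not depend on the key. Suppose that, on every member, $J^*(W)$ is within $\epsilon_{\mathrm{app}}$ of the best $W$-step performance and $\mathbb E[J^*(W)-J(\theta_K;W)]\le\epsilon+\beta$. Then*

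$$\epsilon+\beta+\epsilon_{\mathrm{app}}\ge\Delta_W/16\qquad\text{or}\qquad NK\ge A^W/2-1.$$

For an infinite horizon, the bound in [MS, Theorem 4.4] depends explicitly on $W$ only through the decreasing factor $(1-\gamma^W)^{-2}$. On our instances, any guarantee of that form must have an error floor of order $\Delta_W$ or hide a factor of order $A^W$ in its constants. This holds even though the initial distribution covers every state.

## 6 Related Works

In this section, we place the results among earlier ones and credit the tools we use.

**Open-loop Approaches and Action Chunking.** Mixing open-loop and closed-loop control goes back at least to Hansen et al. (1996). The $W$-MDP and the index $D(P)$ are taken from [MS]. Li, Park and Levine (2025) prove tight bounds on the optimality gap of chunked policies. Their formulas, like the sharp simulation lemma of Lobel and Parr (2024), have a rational form similar to (1). Those results compare value functions, whereas ours identify where the sample complexity changes. Following the most likely path of a nearly deterministic model is an idea used by Walsh et al. (2007).

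**Learning with Missing Observations.** Polynomial guarantees are known when hidden states are revealed afterwards (Lee et al., 2023; Chen et al., 2023) or when each state is seen with probability bounded below (Chen et al., 2023). Ryabchenko and Mou (2025) learn over action sequences using features estimated from one-step transitions. A fixed window provides none of these sources of information.

**Lower Bounds with Resets.** With a one-step generative model, tabular MDPs need a number of samples nearly linear in $SA$ (Azar et al., 2013). The closest constructions to ours are those of Krishnamurthy et al. (2025) and Li (2026), who use distractor states and exact cancellations to protect a lock from a reset distribution. They study learning with a policy class and hide the latent states behind exponentially many observations. Our learner is unrestricted, chooses each reset state individually, and faces a state space far smaller than the lower bound.

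**Tools.** Our fingerprints are graphs of low-degree polynomials, as in the designs of Nisan and Wigderson (1994). Algorithm 1 adapts value-targeted regression (Ayoub et al., 2020), and its termination proof is the linear eluder argument of Russo and Van Roy (2013). The recursion behind Theorem 4.2 follows the pattern of policy search by dynamic programming (Bagnell et al., 2003). Algorithm 2 grows a set of representatives in the spirit of Angluin (1987).

## 7 Discussion and Conclusions

We have shown that the stochasticity index of [MS] has a second role. Besides bounding the bias of a window, it fixes the worst-case accuracy that a learner with resets can reach without exhaustive search. For large action sets, we computed the thresholds exactly in two regimes of the number of states.

The obstacle comes from discarding intermediate states *during training*. With one-step data, each $T_a$ can be estimated directly, and the error in $T_w$ is at most $W$ times larger. Any accuracy is then attainable with polynomially many samples. Logging intermediate states, which needs no additional policy queries, can therefore save exponentially many samples.

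**Limitations and Future Works.** Our bounds are worst-case statements for finite MDPs and do not predict behavior on particular continuous benchmarks. For fixed $A$, the lower and upper thresholds differ by the factor $1-1/A$. We have not determined the complexity exactly at the thresholds, nor for numbers of states between the two regimes of Corollary 5.1. It is also open whether Theorem 3.3 holds with two actions and a number of states polynomial in $W$.

## A Omitted Proofs

This appendix proves the statements in their order of appearance. Two elementary lemmas used throughout are collected in Section A.1.

### Proof of Proposition 2.1

Let $e=\max_s(V_W^*(s)-V_\infty^*(s))\le1$. Fix $s$ and a word $w\in\mathcal A^W$ with $V_W^*(s)=T_wV_W^*(s)$. Let $y$ be the state that Lemma A.1 associates with $(s,w)$. Let $f$ be the value vector of an infinite sequence that is optimal from $y$, which exists by compactness.

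Playing $w$ and then this sequence shows that $V_\infty^*(s)\ge T_wf(s)$. Since $(V_W^*-f)(y)\le e$, Lemma A.1 gives

$$V_W^*(s)-V_\infty^*(s)\le\overline\gamma\,P_w(V_W^*-f)(s)\le\overline\gamma\left(1-(1-D)^W(1-e)\right).$$

Maximizing over $s$ and solving for $e$ yields $e\le\Delta_W$. $\square$

### Proof of Lemma 3.1

**Step 1: values.** Play the word of (C1) at $s_0$. At a live token with coin $c$, play a word that begins with action $c$. This policy receives reward $1$ forever, so $V_W^*(s_0)=V^*(s_0)=1$.

From $\bar s_0$, every block earns full reward. It returns to $\bar s_0$ with probability $q$. With probability $p^\dagger$ it ends in a dead token, whose average value is $1/n$. Otherwise it ends in a live token, whose value is $1$. Hence $\Gamma:=1-V_W^*(\bar s_0)$ satisfies $\Gamma=\overline\gamma\,(q\Gamma+p^\dagger(1-1/n))$, that is,

$$\Gamma=\Big(1-\frac1n\Big)\frac{\overline\gamma\,p^\dagger}{1-\overline\gamma q}.$$

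**Step 2: a block tests one key.** Let $s$ be a secret state at position $i$, and let $w\in\mathcal A^W$. Along the trunk, the block takes steps $i+1,\dots,W,1,\dots,i$, so it completes each segment exactly once. The strings that are checked are determined by $w$ and the record of $s$. Let $\chi(s,w)\in\mathcal A^k$ be their concatenation in the order of the segments.

We claim that, if $\chi(s,w)\ne z$, the reward sequence and the final state have the same joint law from $s$ as from $\bar s$.

If $i=0$, all rewards equal $1$ and the claim is (C2). Let $i\ge1$. The probability of an exit during the first $W-i$ steps is the same from $s$ and $\bar s$, so we may condition on whether one occurs.

- *An exit occurs.* The token reaches position $W$ and is settled by action number $W-i+1$ of the block. Its coin is uniform and independent of its label. It therefore moves to $\top$ with probability $1/n$, whether it is live or dead. This outcome determines all rewards and the final state.
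- *No exit occurs.* All rewards of the block equal $1$. After $W-i$ steps, the process started from $\bar s$ is at $\bar s_0$. The process started from $s$ is also there if a check has failed. Otherwise it is at $s_0$, and the last $i$ actions fail a check because $\chi(s,w)\ne z$. Then (C2) applies.

This proves the claim.

**Step 3: coupling.** The non-secret states are closed under transitions, and their dynamics and rewards do not depend on $z$. Define a reference environment that answers a trajectory started at a secret state $s$ as if it had started at $\bar s$. This environment does not depend on $z$.

Run the learner in the reference environment, and let $\pi^\circ$ be its output. Let $\mathcal C$ collect the values $\chi(s,w)$ of the first blocks of all trajectories started at secret states, so that $|\mathcal C|\le N$. By Step 2, the run in $\mathcal M_z$ can be coupled with the reference run so that the two coincide whenever $z\notin\mathcal C$.

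For a policy $\pi$, let $\pi[z]$ be the probability that its word $w$ at $s_0$ has $\chi(s_0,w)=z$. For every other word, Step 2 gives $T_wV_W^*(s_0)=T_wV_W^*(\bar s_0)\le1-\Gamma$. So $\pi$ has error at least $\Gamma(1-\pi[z])$ in $\mathcal M_z$. The expected error of the learner in $\mathcal M_z$ is therefore at least

$$\Gamma\;\mathbb E\big[1-\mathbb 1\{z\in\mathcal C\}-\pi^\circ[z]\big].$$

Averaging over the $A^k$ keys and using $\sum_z\pi^\circ[z]=1$ concludes the proof. $\square$

### Proof of Theorem 3.2

Use $k$ segments of length one, so that all records are empty. Let $d_t=0$ for $t<k$ and $d_t=D$ for $t\ge k$. The only labels are *live* and *dead*, and they never change. A new token is live exactly when the trunk successor at that step would have been secret. There are at most $(2n+2)W+2$ states.

Any word beginning with $z$ satisfies (C1). A failed check occurs no later than the first possible exit. After it, the trunk is decoy and all tokens are dead, exactly as from $\bar s_0$. This is (C2). Finally, (C3) holds with $p^\dagger=1-q$ and $q=(1-D)^{W-k+1}$. Lemma 3.1 gives the result. $\square$

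### Proof of Theorem 3.3

We first assume that $(1-D)^W\ge\xi$, and remove this assumption in Step 6. Take $k=W$ and $d_t=D$ for all $t$. Split $\{1,\dots,W\}$ into $M$ nonempty segments of length at most $b$, and write $z=z^1\cdots z^M$ accordingly.

**Step 1: fingerprints.** Let $Q$ be the least power of two with $Q\ge\ell W/\xi$, and let $Q_j=Q^{2^{M-j}}$ for $1\le j\le M$. Then

$$\prod_{i>j}Q_i=Q_j/Q.\tag{4}$$

Segment $j$ has at most $A^b\le2^\ell$ possible strings. Assign to these strings $u$ distinct polynomials $h_u$ of degree less than $\ell$ with coefficients in $\{0,1\}$. Let

$$B_j(u)=\{(x,h_u(x)):x\in\mathbb F_{Q_j}\}\subseteq\mathbb F_{Q_j}^2 .$$

Then $|B_j(u)|=Q_j$, and $|B_j(u)\cap B_j(u')|\le\ell$ for $u\ne u'$.

**Step 2: labels.** At position $t$, a label is either the dead label $\dagger$ or an element of

$$Y_t=\prod_{j:\ \text{segment }j\text{ ends after step }t}\mathbb F_{Q_j}^2 .$$

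Elements of $Y_t$ are called live. The set $Y_W$ has a single element, as Definition 3.1 requires.

A label changes only at a step that completes a segment. If the step completes segment $j$ with string $u$, the label $(y_j,\dots,y_M)$ becomes $(y_{j+1},\dots,y_M)$ when $y_j\in B_j(u)$, and becomes $\dagger$ otherwise. Dead labels stay dead. This rule does not involve $z$. We write $\Phi$ for its action on measures at the step under consideration.

Define $p_t=1-(1-D)^t$ and $\kappa=p_W\ell/Q$. Since $p_W\le WD$, for $1\le t\le W$ we have

$$\kappa\le D\xi\le D(1-D)^W\le p_t-p_{t-1}.\tag{5}$$

Let $\lambda_t$ be the uniform distribution on $Y_t$. Let $\sigma_t$ be the uniform distribution on the subset $\prod_jB_j(z^j)$, with the product over the same segments. Finally, put $\nu_0=0$ and

$$\nu_t=\kappa\lambda_t+(p_t-\kappa)\delta_\dagger\qquad(1\le t\le W).$$

The measure $\nu_t$ has mass $p_t$ and does not depend on $z$.

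**Step 3: new tokens.** A token produced at step $t$ draws its label from the following law.

| Trunk state and step | Law of the label |
|---|---|
| secret, no failed check | $\sigma_t$ |
| secret, failed check | $(\nu_t-p_{t-1}\Phi\sigma_{t-1})/(p_t-p_{t-1})$ |
| decoy | $(\nu_t-\Phi\nu_{t-1})/(p_t-p_{t-1})$ |

Each law has total mass one, and the last does not depend on $z$. We verify that the last two are nonnegative.

Both subtracted measures have total mass $p_{t-1}$. By (5), their mass at $\dagger$ is at most $p_{t-1}\le p_t-\kappa=\nu_t(\dagger)$.

The live part of $\Phi\nu_{t-1}$ is $0$ if $t=1$. For $t>1$, it is $\kappa\lambda_t/Q_j$ if the step completes segment $j$, and $\kappa\lambda_t$ otherwise. In all cases it is at most $\kappa\lambda_t$.

Now suppose that the step completes segment $j$ with $u\ne z^j$. The coordinates of a label are independent under $\sigma_{t-1}$. By (4), the live part of $p_{t-1}\Phi\sigma_{t-1}$ is therefore

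$$p_{t-1}\frac{|B_j(u)\cap B_j(z^j)|}{Q_j}\,\sigma_t\;\le\;p_W\frac{\ell}{Q_j}\Big(\prod_{i>j}Q_i\Big)\lambda_t\;=\;\kappa\lambda_t .$$

So all three laws are probability distributions, and we have defined a cyclic family.

**Step 4: conditions (C1)–(C3).** Start at position $0$ and fix a word. Let $\mu_t(y)$ be the probability of being at a token with label $y$ after $t$ steps. The probability of an exit at step $t$ is $p_t-p_{t-1}$. Hence $\mu_t$ equals $\Phi\mu_{t-1}$ plus $p_t-p_{t-1}$ times the appropriate law in the table.

From $\bar s_0$, induction with the third row gives $\mu_t=\nu_t$ for all $t$.

From $s_0$, we have $\Phi\sigma_{t-1}=\sigma_t$ at every step that does not fail a check. The first row thus gives $\mu_t=p_t\sigma_t$ before the first failed check. At that check, the second row gives $\mu_t=\nu_t$. The trunk is then decoy, so $\mu_t=\nu_t$ from there on.

The word $z$ therefore satisfies (C1). After a failed check, the two starting states give the same trunk state and the same label measure. Coins are uniform and independent of labels, and records are determined by the word. This proves (C2). Condition (C3) holds with

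$$p^\dagger=p_W-\kappa\ge(1-\xi)\,p_W .$$

Since $q=1-p_W$, Lemma 3.1 gives (3) with $1-\xi$ in place of $1-2\xi$.

**Step 5: size.** Each position has at most $A^{b-1}$ records and at most $|Y_0|+1=Q^{2^{M+1}-2}+1$ labels. Hence

$$S\le2+WA^{b-1}\left(2+n+nQ^{2^{M+1}-2}\right)\le nWA^{b-1}Q^{2^{M+1}}.$$

As $Q\le2\ell W/\xi$, this proves (2).

**Step 6: large $D$.** If $(1-D)^W<\xi$, run the construction with the value $D'<D$ that satisfies $(1-D')^W=\xi$. The corresponding threshold is at least $\overline\gamma(1-\xi)\ge(1-\xi)\Delta_W$, because $\Delta_W\le\overline\gamma$. Since $(1-\xi)^2\ge1-2\xi$, we again obtain (3). $\square$

### Proof of Theorem 4.1

Set $L=\lceil\log(4/\eta)/(1-\gamma)\rceil$ and $\tau=\eta/(4L)$. Let $K_0$ be the least positive integer with

$$2^{K_0}>\left(1+16K_0^2/\tau^2\right)^{S+1},\tag{6}$$

so that $K_0=O(S\log(S/\tau))$. Set $\zeta=\tau/(8\sqrt{K_0})$. Abort if no consistent MDP exists or if step 1 is reached more than $SAK_0$ times.

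At most $SAK_0(L+1)$ vectors are estimated, each from fresh samples. By Lemma A.2 and a union bound, we may assume that all of them have accuracy $\zeta$, except with probability $\delta/2$. Since $f_{av}=T_af_v$, the true MDP then satisfies

$$|T_a\widehat f_v(s)-\widehat f_{av}(s)|\le2\zeta\tag{7}$$

whenever both vectors have been estimated. In particular, it is always consistent.

**Termination.** Suppose that a list $\mathcal L_{s,a}$ receives $K_0$ words $v_1,\dots,v_{K_0}$. Write $T_af(s)=\theta\cdot(1,f)$, where $\theta=((1-\gamma)r(s,a),\gamma P(\cdot|s,a))$ has $\ell_1$-norm at most $1$. Let $\theta_i$ be the same vector for the model that was selected when $v_i$ was appended.

Put $\psi_i=\theta_i-\theta$ and $x_i=(1,\widehat f_{v_i})\in[0,1]^{S+1}$. By consistency, step 3 and (7),

$$\|\psi_i\|_2\le2,\qquad|\psi_i\cdot x_j|\le4\zeta\ \ (j<i),\qquad|\psi_i\cdot x_i|>\tau-2\zeta\ge\tau/2 .$$

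Let $\Lambda_i=4\zeta^2I+\sum_{j<i}x_jx_j^\top$. For $i\le K_0$ we have $\psi_i^\top\Lambda_i\psi_i\le16i\zeta^2\le\tau^2/4$. The Cauchy–Schwarz inequality gives $x_i^\top\Lambda_i^{-1}x_i\ge1$, and so $\det\Lambda_{i+1}\ge2\det\Lambda_i$. Bounding the last determinant through its trace yields

$$2^{K_0}(4\zeta^2)^{S+1}\le\det\Lambda_{K_0+1}\le(4\zeta^2+K_0)^{S+1}.$$

This contradicts (6). Step 1 is thus reached at most $SA(K_0-1)+S\le SAK_0$ times, and the algorithm does not abort.

**Accuracy.** When $u=u(x)$ is accepted, every suffix $av$ satisfies $\|T'_af_v-f_{av}\|_\infty\le\tau+2\zeta$. Induction over the suffixes gives $\|T'_uf_\emptyset-f_u\|_\infty\le L(\tau+2\zeta)\le\eta/2$. Since the true MDP is consistent,

$$T'_u\mathbf 1(x)\ge\max_{u'\in\mathcal A^L}T_{u'}\mathbf 1(x)\ge V_\infty^*(x).$$

Moreover, $T'_u\mathbf 1\le T'_uf_\emptyset+\gamma^L$ and $\gamma^L\le\eta/4$. Hence $f_{u(x)}(x)\ge V_\infty^*(x)-3\eta/4$.

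The sequence $u(x)000\cdots$ is a nonstationary policy of the $W$-MDP restricted to $\mathcal U$, so $V_{\mathcal U}(x)\ge f_{u(x)}(x)$. Estimate each word of $\mathcal U$ with accuracy $\eta(1-\gamma)/8$ and total failure probability $\delta/2$. By Lemma A.2, the output loses at most a further $\eta/4$. Proposition 2.1 gives the second inequality of the theorem.

**Samples.** By Lemma A.2, the search uses

$$\widetilde O\left(SAK_0L\cdot\frac{S}{\zeta^2(1-\overline\gamma)}\right)=\widetilde O\left(\frac{S^4A}{(1-\gamma)^3(1-\overline\gamma)\eta^2}\right)$$

blocks. As $|\mathcal U|\le SL+1$, the last stage uses $\widetilde O(S^3(1-\gamma)^{-3}\eta^{-2})$ blocks. $\square$

### Proof of Theorem 4.2

Take $L$ as above and $\zeta=\eta(1-\gamma)/8$. Let $u_0(s)$ be the empty word. For $h=1,\dots,L$, estimate $f_u$ with accuracy $\zeta$ for all words $u=a\,u_{h-1}(y)$ with $a\in\mathcal A$ and $y\in\mathcal S$. Let $u_h(s)$ be the one with the largest estimate at $s$. Finish as in Algorithm 1, with $u(x)=u_L(x)$. By Lemma A.2, this takes polynomial time, and all estimates are accurate with probability at least $1-\delta$.

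Let $e_h=\max_s(V^*(s)-f_{u_h(s)}(s))\le1$. Given $s$, take an optimal one-step action $a$ and the state $y$ that Lemma A.1 associates with $(s,a)$. Comparing with the candidate $a\,u_{h-1}(y)$ gives

$$e_h\le2\zeta+\gamma\left(1-(1-D)(1-e_{h-1})\right).$$

Consequently,

$$e_L\le\frac{\gamma D}{1-\gamma(1-D)}+\frac{2\zeta}{1-\gamma}+\gamma^L .$$

The last two terms are each at most $\eta/4$, and the final stage loses at most $\eta/4$.

To bound the first term, let $X$ be geometric on $\{1,2,\dots\}$ with success probability $D$. That term equals $\mathbb E[\gamma^X]$, while $\Delta_W=\mathbb E[\gamma^{W\lceil X/W\rceil}]$. Since $W\lceil X/W\rceil\le X+W-1$, it is at most $\gamma^{1-W}\Delta_W$. $\square$

### Proof of Theorem 4.3

**Samples.** Suppose that all estimates made so far have accuracy $\zeta$. When $a$ is added to $\mathcal B$, each $a'\in\mathcal B$ has failed to imitate it on some pair $w,w'$. Hence

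$$\|T_a-T_{a'}\|\ge\|T_w-T_{w'}\|>\zeta .$$

Each $T_a$ is described by $S(S+1)$ coefficients in $[0,1]$. Operators whose coefficients all differ by at most $\zeta/(S+1)$ are within distance $\zeta$. Therefore

$$|\mathcal B|\le B_{\max}:=\lceil(S+1)/\zeta\rceil^{S(S+1)}.$$

Light words remain light as $\mathcal B$ grows, so at most $\binom WkB_{\max}^{W-k}A^k$ words are estimated. Lemma A.2 and a union bound over this many estimates give the stated sample bound and success probability.

**Accuracy.** At termination, let $\phi(a)$ be an imitator of $a$ for $a\notin\mathcal B$, and let $\phi(a)=a$ otherwise. Extend $\phi$ to words letter by letter. We will use the following property.

> (R) In a light word, replacing one entry $a$ by $\phi(a)$ changes the true operator by at most $5\zeta$.

Let $m=W-k$, $V=V_{\mathcal B^W}$, $e=\max_s(V_W^*-V)(s)$ and $\rho=1-(1-D)^m(1-e)$. Fix $w=uv\in\mathcal A^W$ with $|u|=k$ and $|v|=m$.

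We first replace $v$. Fix a state $x$, and let $y$ be the state that Lemma A.1 associates with $(x,v)$. Choose $w'\in\mathcal B^W$ with $T_{w'}V(y)=V(y)$, and put $g=T_{w'}V\le V$. Lemma A.1 gives

$$T_vV_W^*(x)\le T_vg(x)+\gamma^m\rho .$$

In the word $vw'$, replace the letters of $v$ by their images under $\phi$, from right to left. When a letter is replaced, the $W-1$ letters that follow it all lie in $\mathcal B$. The subword of length $W$ that starts at this letter is therefore light, and (R) applies to it. All operators are nonexpansive, so $T_vg\le T_{\phi(v)}g+5m\zeta\le T_{\phi(v)}V+5m\zeta$. As $x$ was arbitrary,

$$T_vV_W^*\le T_{\phi(v)}V+5m\zeta+\gamma^m\rho .$$

We now replace $u$. The word $u\phi(v)$ is light, so (R) can be applied to each of its first $k$ letters in turn. Applying $T_u$ to the last inequality gives

$$T_wV_W^*\le T_{u\phi(v)}V+5m\zeta+\overline\gamma\rho\le T_{\phi(w)}V+5W\zeta+\overline\gamma\rho\le V+5W\zeta+\overline\gamma\rho .$$

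Maximizing over $w$ and over the states yields $e\le5W\zeta+\overline\gamma\rho$, and hence $e\le\Delta_m+5W\zeta/(1-\gamma)$. By Lemma A.2, planning with the estimates loses at most $2\zeta/(1-\gamma)$. The total loss is at most $\Delta_m+\eta$. $\square$

### Proof of Corollary 5.1

We stop each algorithm when it exceeds its stated budget. A guarantee that holds with probability $1-\delta$ then bounds the expected error, with an extra term $\delta$. We choose $\eta$ and $\delta$ as sufficiently small constants.

(a) For $\epsilon>\Delta_W$, apply Theorem 4.1. For $\epsilon<\Delta_W$, choose constants $n$ and $\xi$ with $(1-1/n)(1-2\xi)\Delta_W>\epsilon$. For large $A$, the family of Theorem 3.3 with $M=W$ has at most $S$ states, and (3) gives $\mathsf N(\epsilon)=\Omega(A^W)$. Lemma A.2 with $\mathcal U=\mathcal A^W$ gives the upper bound.

(b) Choose $n$ with $(1-1/n)\Delta_{W-k+1}>\epsilon$, and let $S_0=(2n+2)W+2$. Theorem 3.2 gives $\mathsf N(\epsilon)=\Omega(A^k)$. The leading factor in Theorem 4.3 is $\exp(O(S^2\log S))$. It is constant for fixed $S$, and it is $A^{o(1)}$ for $S\le(\log A)^{1/3}$. $\square$

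### Proof of Corollary 5.2

A learner with resets can simulate the run using $NK$ trajectories. If $NK<A^W/2-1$, then (3) shows that its expected error at $s_0$ is at least $\Delta_W/8$ on some member. The suboptimality is nonnegative at every state, and $s_0$ has initial probability at least $1/2$. The expected suboptimality under the initial distribution is thus at least $\Delta_W/16$. By assumption, it is at most $\epsilon+\beta+\epsilon_{\mathrm{app}}$. $\square$

### A.1 Technical Lemmas used in the Analysis

**Lemma A.1.** *For every state $x$ and word $v$ of length $m$, there is a state $y$ with the following property. If $g\le1$ everywhere and $g(y)\le e\le1$, then $P_vg(x)\le1-(1-D)^m(1-e)$.*

*Proof.* Follow a most likely successor at each step, and let $y$ be the endpoint. Since $D(P)\le D$, we have $P_v(y|x)\ge(1-D)^m$. The claim follows from $P_vg(x)\le1-P_v(y|x)(1-e)$. $\square$

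**Lemma A.2.** *Let $\zeta,\delta\in(0,1/2)$.*

*(i) For $w\in\mathcal A^W$, the empirical operator built from $O(S(S+\log(1/\delta))/\zeta^2)$ blocks satisfies $\|\widehat T_w-T_w\|\le\zeta$ with probability at least $1-\delta$.*

*(ii) If this inequality holds for all $w\in\mathcal U$, an optimal policy of the empirical $W$-MDP restricted to $\mathcal U$ has true value at least $V_{\mathcal U}-2\zeta/(1-\overline\gamma)$.*

*(iii) For every finite word $u$, $\widetilde O(S\zeta^{-2}(1-\overline\gamma)^{-1})$ blocks give an estimate $\widehat f_u\in[0,1]^{\mathcal S}$ with $\|\widehat f_u-f_u\|_\infty\le\zeta$ with probability at least $1-\delta$.*

*Proof.* (i) Play $w$ equally often from each state. If $R$ is the normalized block reward and $s'$ the final state, then $R+\overline\gamma f(s')$ lies in $[0,1]$ and has mean $T_wf(s)$. Apply Hoeffding's inequality and a union bound over $s$ and $f\in\{0,1\}^{\mathcal S}$. The error is affine in $f$, so the bound extends to $[0,1]^{\mathcal S}$.

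(ii) By contraction, the true and empirical values of each stationary policy with words in $\mathcal U$ differ by at most $\zeta/(1-\overline\gamma)$. Apply this to the optimal policy of each model.

(iii) From each state, play the first $\lceil\log(2/\zeta)/(1-\overline\gamma)\rceil$ blocks of $u000\cdots$. The truncation error is at most $\zeta/2$. By Hoeffding's inequality, averaging $O(\zeta^{-2}\log(S/\delta))$ such returns per state adds at most $\zeta/2$. $\square$
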